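# A Blocking Flow Algorithm for Integer Capacities with Cube-Root Dependence on the Depth

Claude

*Autonomous unpublished manuscript*

**Summary.** A blocking flow in a layered network with $V$ vertices, $E$ edges, depth $k$ and integer capacities at most $U$ can be found deterministically in time
$$O\big(\big((kV)^{1/3}E^{2/3}+E\log(k\log U)\big)\log k\big).$$
For depth $\Theta(\log V)$ and polynomially bounded capacities this is $O(E(\log V)^{1/3}\log\log V)$. The best earlier bound known to us for sparse networks of this kind is $O(E\log V)$.

## 1. Introduction

Each phase of Dinic's max-flow algorithm [5] solves the following problem: given a layered network, find a flow that saturates an edge of every path from the source to the sink. Such a flow is called a *blocking flow*. Table 1 lists the main bounds for this problem. The *depth* $k$ is the number of edges on a path from the source to the sink. In time bounds, $\log a$ stands for $\max(1,\log_2 a)$.

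**Table 1.** The time for one blocking flow

| Solution | Capacities | Time |
|---|---|---|
| Dinic [5] | real | $kE$ |
| Karzanov [11] | real | $V^2$ |
| Cherkasky [4] | real | $VE^{1/2}$ |
| Galil [6] | real | $(VE)^{2/3}$ |
| Galil and Naamad [7] | real | $E\log^2V$ |
| Sleator and Tarjan [13] | real | $E\log V$ |
| Goldberg and Tarjan [9] | real | $E\log(V^2/E)$ |
| Theorem 3.2 | integers $\le U$ | $E+(kVE\log(kU))^{1/2}$ |
| Theorem 4.4 | integers $\le U$ | $\big((kV)^{1/3}E^{2/3}+E\log(k\log U)\big)\log k$ |
| Theorem 4.5 | integers $\le U$ | $E\log(kU)$ |

With $\rho=V^2/E$, the bounds of Karzanov, Cherkasky and Galil are $E\rho$, $E\rho^{1/2}$ and $E\rho^{1/3}$. Unlike Dinic's bound, they do not improve when the network is shallow. Yet the last two algorithms gain their speed by cutting the network into shallow pieces. We ask whether Galil's bound has a form that reflects the depth: *can $V^2$ be replaced by $kV$?* If so, the cost per edge would be about $k^{1/3}$, however large the network is.

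Theorem 4.4 shows that for integer capacities it can, up to a factor $\log k$ and an additive term that is doubly logarithmic in $U$. Theorem 3.2 gives a corresponding form of Cherkasky's bound, using no data structure beyond lists.

These bounds go past the dynamic tree algorithms on shallow networks. Fix $\varepsilon>0$, and suppose that $U$ is polynomial in $V$ and $E\le V^{2-\varepsilon}$. The earlier bounds then give $O(E\min(k,\log V))$. Theorem 4.4 is asymptotically better throughout the range
$$(\log\log V)^2\le k\le(\log V)^{3-\varepsilon}.$$
For small capacities, Theorem 4.5 gives $o(E\log V)$ whenever $kU=V^{o(1)}$. The bound $O(E\log V)$ is the one quoted in work on networks of small depth [12], and recently for polynomially bounded capacities [10]. A maximum flow is also a blocking flow, but the almost-linear and near-linear max-flow algorithms [3, 14] do not give a bound below $O(E\log V)$.

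We recall the ideas that we build on. Dinic sends flow along whole paths, and may spend $k$ steps to eliminate one edge. Karzanov lets flow wait at intermediate vertices, so that several portions can travel together. Cherkasky lets it wait only in a few thin *special layers*, about $x$ layers apart, and pays $O(x)$ per edge between them. Galil adds forests whose edges represent paths. Dynamic trees carry this last idea further. Their cost is logarithmic in the size of a tree, however, and a tree of depth $\log V$ may contain the whole network.

We also use the excess scaling of Ahuja and Orlin [1], in which a quota limits the flow waiting at a vertex and is repeatedly halved. Ahuja, Orlin and Tarjan [2] combined it with the size-limited trees of [8], and obtained a doubly logarithmic dependence on $U$ for the max-flow problem. Their analysis does not give such a bound for one blocking flow. When a vertex turns out to be a dead end, the flow waiting there may have to go back almost to the source and then forward again, at a cost of about $k$.

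Our contribution is a way to control this cost. It has three parts.

1. Flow waits only in special layers, so at most $V/x$ dead ends hold any flow.
2. The quotas double after every $r$ special layers in the direction of the source. Returning flow soon becomes a small fraction of a quota, and each dead end causes only $O(r)$ moves, in the amortized sense.
3. The extreme quotas now differ by a factor $2^J$, where $J\approx k/(xr)$. We compensate by gathering the waiting flow on fewer than $V/2^J$ vertices. Trees of size about $2^J$ do this at a cost of about $J$ per edge.

The three costs are roughly $xE$, $rV$ and $JE$, and they balance at $(kV)^{1/3}E^{2/3}$.

Section 2 contains the definitions. Section 3 describes the scaling scheme and its simplest implementation, and Sect. 4 gives the main algorithm. A glossary is appended. Our model is the unit-cost random access machine on integers of $O(\log(VU))$ bits. As in [6], we assume $V\le E\le V^2$.

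## 2. Preliminaries

A *layered network* has layers $V_0=\{s\},V_1,\dots,V_k=\{t\}$, and each edge goes from a layer to the next one. We assume $k\ge2$. Each edge $e$ has an integer capacity $c(e)$ with $1\le c(e)\le U$. The edges entering and leaving $v$ form the lists $in(v)$ and $out(v)$.

We maintain an integer function $f$ with $0\le f(e)\le c(e)$, initially zero. For $v\ne s$, the quantity $excess(v)$ is the flow into $v$ minus the flow out of $v$, and it will never be negative. For the source we use the unused capacity:
$$excess(s)=\sum_{e\in out(s)}(c(e)-f(e)).$$

Every vertex is *open* or *closed*. All vertices start open, $t$ stays open, and a closed vertex stays closed. The *terminals* are $t$ and, once it has been closed, $s$. A vertex is *positive* if it is not a terminal and its excess is positive.

As in [9, 11], open vertices send flow forward and closed vertices send it back.

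* An *exit* of an open vertex $v$ is an unsaturated edge $e=(v,w)$ with $w$ open. It leads to $w$, and its *room* is $c(e)-f(e)$. Sending flow through it increases $f(e)$.
* An *exit* of a closed vertex $v$ is an edge $e=(w,v)$ with $f(e)>0$. It leads to $w$, and its *room* is $f(e)$. Sending flow through it decreases $f(e)$.

The first exit of $v$ in the order of the relevant list is its *current exit*. At the start, and after each transfer of flow, we *clean up*. As long as some open vertex other than $t$ has no exit, we close it. We then update the current exits. When a vertex loses its current exit we say that it makes a *switch*.

**Fact 1.** Every edge from a closed vertex to an open vertex is saturated. Each edge becomes a current exit at most twice, so there are at most $2E$ switches. All clean-ups together take $O(E)$ steps.

*Proof.* The flow on an edge can rise only while its head is open, and can fall only after its head is closed. The first statement holds when the tail is closed, and so it holds for as long as the head stays open.

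For the same reason, a vertex gains no new exits except at the moment when it is closed. Hence each vertex $v$ scans $out(v)$ once and then $in(v)$ once. One more scan of $in(v)$, when $v$ is closed, finds the open vertices whose current exit led to $v$. □

The *route* of $v$ is obtained by following current exits from $v$ until a vertex without an exit is reached.

**Fact 2.** A route consists of closed vertices in decreasing layers followed by open vertices in increasing layers, where either part may be empty. It has at most $2k$ steps. The route of a positive vertex ends at a terminal.

*Proof.* The first two statements follow from the definition of an exit. For the third, every open vertex other than $t$ has an exit. Let $w\ne s$ be a closed vertex on the route of a positive vertex $v$. Either $w=v$, or the route reached $w$ by going back along an edge that carries flow out of $w$. In both cases some flow enters $w$, so $w$ has an exit. □

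We change $f$ only by sending an amount $\delta\le excess(v)$ along the route of a positive vertex $v$, as far as some vertex $u$, without exceeding any room. This transfers $\delta$ units of excess from $v$ to $u$ and changes no other excess.

**Lemma 2.1.** *If no vertex is positive, then $f$ is a blocking flow.*

*Proof.* Flow is conserved at every vertex other than $s$ and $t$. If $s$ were open it would have an exit, and would therefore be positive. So $s$ is closed. Every path from $s$ to $t$ then contains an edge from a closed vertex to an open one, which is saturated by Fact 1. □

We choose special layers as in [4, 6]. Let $x$ be an integer with $1\le x\le k$. Divide $V_1,\dots,V_{k-1}$ into blocks of $x$ consecutive layers, the last of which may be incomplete. The *special layers* are $V_0$, $V_k$, and a smallest layer of each complete block. We denote them, in order, by $S_0=\{s\},S_1,\dots,S_q=\{t\}$, and call their vertices *special*. Let $m$ be the number of special vertices other than $s$ and $t$.

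**Fact 3.** We have $m\le V/x$ and $q\le 2k/x$. After any of its vertices, a route ends or reaches a special vertex within $4x$ steps.

*Proof.* The inequalities follow from the construction. Fewer than $2x$ layers lie between two consecutive special layers, and by Fact 2 a route visits each layer at most twice. □

## 3. Scaling on Special Layers

The scheme has three parameters: the block length $x$, an integer $r\ge1$ and a number $N>0$. It uses a routine TARGET($v$), which returns a special vertex other than $v$ on the route of a positive vertex $v$. For now, any such routine will do. Only special vertices will ever be positive.

The scheme works in *stages*. A scale $\Delta$ starts as the least power of 2 that is at least $rU$, and is halved between stages. The last stage has $\Delta=1$, so there are $L=\lceil\log_2(rU)\rceil+1$ stages. For $v\in S_i$ define
$$quota(v)=\Delta\cdot2^{\lfloor(q-i)/r\rfloor}.$$
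With $J=\lfloor q/r\rfloor$, all quotas lie between $\Delta$ and $2^J\Delta$. A vertex is *full* if it is positive and its excess is at least its quota.

The scheme uses three more routines.

1. MOVE($v,u$). Let $\delta$ be the minimum of $excess(v)$, $quota(u)$ and the rooms on the route from $v$ to $u$. Send $\delta$ from $v$ to $u$ and clean up.

2. SEND($v$). Set $u\leftarrow$ TARGET($v$). Unless $u$ is both open and full, call MOVE($v,u$) and return. Otherwise call SEND($u$). If $v$ became closed during that inner call, return. If it did not, start again. (The device of relieving a full target first is from [2].)

3. COLLECT. Let $P$ be the set of vertices that are now positive. For each $v\in P$ in turn, call SEND($v$) repeatedly until $v$ is not positive.

```
        Clean up;  Δ ← the least power of 2 that is at least rU
LOOP:   If more than N vertices are positive then [COLLECT; go to LOOP]
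        If some vertex v is full then [SEND(v); go to LOOP]
        If Δ > 1 then [Δ ← Δ/2; go to LOOP]
FINISH: While some vertex v is positive,
            MOVE(v, the terminal at the end of the route of v)
```
**Fig. 1.** The scaling scheme

By Lemma 2.1, the scheme has found a blocking flow if it stops. The counts below are valid at every point of the execution, so they will also prove termination for our choices of TARGET and $N$.

**Fact 4.** The calls nested within SEND($v$) do not have argument $v$ and do not change $excess(v)$. The depth of nesting is $O(k)$.

*Proof.* An inner call is made for an open vertex, and it calls TARGET or MOVE only while that vertex is open. Its targets are therefore open and lie in later layers. If $v$ is closed, it is none of these vertices. If $v$ is open, all of them lie in layers after that of $v$. □

Every call to SEND($v$) ends with a move from $v$, or because $v$ has just been closed. Every call to TARGET is followed by a move or by an inner call. Hence the number of calls to SEND and TARGET is $O(V+\text{the number of moves})$.

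**Fact 5.** Every open special vertex $v\ne s,t$ satisfies $excess(v)<2\,quota(v)$.

*Proof.* An open vertex is the destination of a move only when it is not full, and it then receives at most its quota. No vertex is full when the quotas are halved. □

We call MOVE($v,u$) *saturating* if it reduces some room to zero, and *heavy* if $\delta\ge\min(quota(v),quota(u))$. A move that is neither is *light*.

A saturating move causes a switch, so there are at most $2E$ saturating moves. A light move has $\delta=excess(v)<quota(v)$, so it empties a vertex that is not full. By Fact 4, a call to SEND for a full vertex does not end with a light move. Thus, before FINISH, light moves occur only in COLLECT, at most once for each member of $P$.

**Lemma 3.1.** *The number $H$ of heavy moves before FINISH satisfies*
$$H\le 8E+16rm+8\cdot2^JrNL.$$

*Proof.* Let $p_i$ be the reciprocal of the quota in $S_i$. As $j$ decreases from $i$, the numbers $p_j$ take each of the values $p_i,p_i/2,p_i/4,\dots$ at most $r$ times. Therefore
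$$\sum_{j\le i}p_j\le2rp_i.\tag{1}$$
Give a vertex $v\in S_i$ the *price*
$$\pi(v)=\begin{cases}p_i+2\sum_{j>i}p_j&\text{if $v$ is open,}\\[4pt] p_i+2\sum_{j<i}p_j+2\sum_{j=0}^{q}p_j&\text{if $v$ is closed.}\end{cases}$$
Since $p_q=1/\Delta$, inequality (1) shows that every price is at most $8r/\Delta$. Let $\Phi$ be the sum of $\pi(v)\,excess(v)$ over the positive vertices. Initially only $s$ can be positive, and $\Phi\le EU\cdot8r/\Delta\le8E$. There are three ways in which $\Phi$ changes.

*(a) Flow is sent from $v\in S_i$ to $u\in S_h$.* By Fact 2, one of the following holds:

* both vertices are open and $h>i$;
* both are closed and $h<i$;
* $v$ is closed and $u$ is open.

In each case the sums in $\pi(v)$ contain all the terms of the sums in $\pi(u)$, and also the term $2p_h$. Hence $\pi(v)-\pi(u)\ge p_i+p_h$, and $\Phi$ decreases by at least $\delta(p_i+p_h)$. For a heavy move this is at least 1.

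*(b) A vertex $v$ is closed.* If $v=s$ or $v$ is not special, $\Phi$ does not increase. Otherwise let $v\in S_i$. Its price rises by
$$2\sum_{j<i}p_j+2\sum_{j\le i}p_j\le8rp_i.$$
Its excess is less than $2/p_i$ by Fact 5, so $\Phi$ rises by at most $16r$. This happens at most $m$ times.

*(c) The scale is halved.* This doubles $\Phi$. Just before the halving at most $N$ vertices are positive and none is full, so
$$\Phi\le N\cdot2^J\Delta\cdot8r/\Delta=8\cdot2^JrN.$$
There are fewer than $L$ halvings.

Since $\Phi\ge0$, the lemma follows. □

The simplest implementation lets TARGET($v$) walk to the first special vertex after $v$. By Fact 3, a call to TARGET or MOVE then takes $O(x)$ steps, apart from the clean-up. We keep the positive vertices and the full vertices in doubly linked lists, and rebuild the second list in $O(N+1)$ steps at each halving.

**Theorem 3.2.** *In a layered network of depth $k$ with integer capacities at most $U$, a blocking flow can be found in time $O(E+(kVE\log(kU))^{1/2})$, using only arrays and lists.*

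*Proof.* Take $r=q+1$ and $N=m+1$. Then $J=0$, and COLLECT is never called. In the last stage every positive vertex is full, so FINISH has nothing to do. By Lemma 3.1 and Fact 3, the time is
$$O(x(E+rNL))=O\big(xE+kV\log(kU)/x\big).$$
Choose $x=\lceil(kV\log(kU)/E)^{1/2}\rceil$. If this exceeds $k$, Dinic's $O(kE)$ algorithm already meets the stated bound. □

## 4. The New Algorithm

We now choose a smaller $r$, which reduces the term $16rm$ in Lemma 3.1. To keep the last term small we must then make $N$ much smaller than $m$. So TARGET has to lead many vertices to the same few places, even when these are far away. We first describe TARGET and count the light moves. We then give the data structure and compute the running time.

Let $z\ge2$ be an integer and put $N=4V/z$. Some of the current exits are *linked*. The linked exits partition the vertices into trees, which we call *clusters*. The *root* of a cluster is its one vertex that has no linked current exit. A cluster is *small* if it has at most $z/2$ vertices, and *large* otherwise.

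Initially no exit is linked. Only two small clusters are ever joined, so no cluster has more than $z$ vertices. A linked exit is *cut* when it stops being current, and at no other time. By Fact 1 there are at most $2E$ links and $2E$ cuts. Limiting the size of the trees in this way is an idea of Goldberg and Tarjan [8].

```
TARGET(v): w ← the root of the cluster of v
CLOOP:     If w is a terminal, return w
           If the cluster of w is large,
               return the first special vertex after w on its route
           Let w' be the vertex to which the current exit of w leads
           If the cluster of w' is small, link this exit
           w ← the root of the cluster of w';  go to CLOOP
```
**Fig. 2.** The choice of a target

By Fact 2, the routine returns a special vertex other than $v$ on the route of $v$. Every complete pass through CLOOP, except possibly the last, makes a link. This gives the following fact.

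**Fact 6.** When TARGET($v$) returns $u$, the route from $v$ to $u$ passes through at most two clusters up to their roots, and then makes at most $4x$ further steps.

The *station* of a large cluster is the first special vertex after its root on the route of the root, if there is one. There are at most $2V/z$ stations at any time, and TARGET returns a terminal or a station. One switch can change the stations of many clusters. The next lemma shows that the set of stations nevertheless gains few members.

**Lemma 4.1.** *A link adds at most one vertex to the set of stations. A move whose clean-up makes $j$ switches adds at most $j$.*

*Proof.* A link changes no route and forms only one new cluster.

Now consider a move. Let $u$ be, after the move, the station of a large cluster with root $w$. Let $R$ be the set of vertices on the route from $w$ to $u$, including $w$ and excluding $u$.

Suppose that no vertex of $R$ has just made a switch. Then $w$ was a root before the move. Its cluster has not gained vertices, so it was large. The route from $w$ to $u$ is unchanged, so $u$ was already a station.

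Otherwise some $v\in R$ has just made a switch, and $u$ is the first special vertex after $v$. Thus $u$ is determined by $v$, and there are at most $j$ choices for $v$. □

**Lemma 4.2.** *The number of light moves before FINISH is at most $2(1+6E+H)$.*

*Proof.* Let $P_i$ and $P_i'$ be the sets of positive vertices before and after the $i$-th call to COLLECT. Let $c_i$ be the number of links and switches during that call. It suffices to bound $\sum|P_i|$.

Every vertex fails to be positive at some moment of the call. Each member of $P_i'$ was therefore the destination of a move during the call, and was a station at that moment. By Lemma 4.1, and since $|P_i|>4V/z$,
$$|P_i'|\le 2V/z+c_i\le|P_i|/2+c_i.$$
Consequently
$$|P_i|\le2(|P_i|-|P_i'|)+2c_i.\tag{2}$$

Initially at most one vertex is positive. A move outside COLLECT is saturating or heavy, and adds at most one positive vertex. Hence
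$$\sum_i(|P_i|-|P_i'|)\le1+2E+H.$$
Also $\sum c_i\le4E$. Summing (2) proves the lemma. □

We now describe the representation of the clusters. We use the path fragments of Galil and Naamad [7]. In this representation a single exit can be read or changed in time $O(\log k)$, whatever the size of its cluster. This is what we need for the last $4x$ steps in Fact 6.

Each cluster is divided into vertex-disjoint directed paths, called *fragments*. A linked exit is *solid* if it joins two consecutive vertices of a fragment. Each vertex carries two numbers: the room of its current exit, if it has one, and its *size*, which is the number of its descendants in its cluster, itself included.

A fragment is stored in a balanced tree with deferred additions and subtree minima, as in [7, 13]. It has at most $2k+1$ vertices by Fact 2. Each of the following operations therefore takes time $O(\log k)$:

* splitting a fragment, or concatenating two fragments;
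* finding the last vertex of the fragment of a given vertex;
* reading or changing a number at one vertex;
* adding a constant to the rooms or to the sizes in an interval;
* finding a vertex of least room in an interval.

The routine EXPOSE($v$) puts the path from $v$ to its root into one fragment. While the last vertex $w$ of the fragment of $v$ is not a root, it performs a *splice*. Let $w'$ be the vertex after $w$. The splice splits the fragment of $w'$ just before $w'$, and appends the part beginning at $w'$ to the fragment of $v$.

To link an exit from $w$ to $w'$, we expose $w'$ and add the size of $w$ to the sizes from $w'$ to its root. The new linked exit is not solid. To cut an exit from $w$ to $w'$, we split the fragment if the exit is solid and remove the exit. We then expose $w'$ and subtract the size of $w$ in the same way.

When an exit stops being current, we read its room and record the flow on its edge. A clean-up does this before it chooses new current exits, so it reads correct flows.

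The next lemma is the splice count of Sleator and Tarjan [13], applied to trees of bounded size. We include its short proof.

**Lemma 4.3.** *A sequence of $n$ exposures, links and cuts, starting with no linked exits, makes $O(n\log z)$ splices.*

*Proof.* Call a linked exit from $w$ to $w'$ *major* if the size of $w$ exceeds half the size of $w'$, and *minor* otherwise. At most one major exit enters each vertex. A path to a root contains at most $\log_2z$ minor exits, so there are $O(n\log z)$ splices at minor exits.

Let $\Psi$ be the number of major exits that are not solid. A splice at a major exit lowers $\Psi$ by one, and a splice at a minor exit raises it by at most one.

A link can make major only the new exit and exits on the path just exposed. It therefore raises $\Psi$ by at most one.

A cut of an exit into $w'$ can make major only exits that enter, from the side, the path from $w'$ to the root. At a vertex other than $w'$, this requires the path's own entering exit to be minor after the cut. So a cut raises $\Psi$ by at most $1+\log_2z$.

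Since $\Psi$ starts at zero and is never negative, there are $O(n\log z)$ splices at major exits. □

**Theorem 4.4.** *In a layered network of depth $k$ with integer capacities at most $U$, a blocking flow can be found deterministically in space $O(E)$ and time*
$$O\big(\big((kV)^{1/3}E^{2/3}+E\log(k\log U)\big)\log k\big).$$

*Proof.* Choose
$$x=\lceil(kV/E)^{1/3}\rceil,\qquad r=\min(k,\lceil xE/V\rceil),\qquad z=2^JkL.$$
Since $V\le E$, we have $1\le x\le k$. Fact 3 and the inequality $kV/E\le x^3$ give
$$rm\le E+V,\qquad J\le\frac{2k}{xr}\le2x.$$

If $x>\log V$ or $\log U>V$, the stated bound is $\Omega(E\log V)$ and the algorithm of [13] meets it. We assume that neither holds. Then $L=O(V)$, and all numbers used have $O(\log(VU))$ bits.

We first count the moves. Since $N=4V/z$ and $r\le k$, we have $2^JrNL\le4V$. Lemma 3.1 gives $H=O(E)$, and Lemma 4.2 then gives $O(E)$ light moves. So before FINISH there are $O(E)$ moves and $O(E)$ calls to SEND and TARGET. Rebuilding the list of full vertices takes $O((N+1)L)=O(V)$ steps in all.

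A call to TARGET finds roots and cluster sizes by exposures. It needs $O(1)$ exposures, plus $O(1)$ for each link that it makes, and $O(x)$ further steps.

By Fact 6, after at most two exposures the path of a move consists of at most two intervals of fragments and $O(x)$ single exits. The amount $\delta$ can thus be found and sent in time $O(x\log k)$. Each exit whose room becomes zero is located in time $O(\log k)$, which we charge to its switch.

In all there are $O(E)$ exposures, links and cuts. By Lemma 4.3, the time before FINISH is
$$O\big(E(x+\log z)\log k\big).\tag{3}$$

When FINISH starts, the total excess of the positive vertices is at most $2^JN\le4V/k$. Each of its moves delivers at least one unit to a terminal along at most $2k$ exits. Handling these exits one at a time takes $O(V\log k)$ time altogether. The switches made during FINISH are among the $2E$ of Fact 1, so their cost is also within (3).

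Finally, $\log z=O(x+\log(k\log U))$ and $xE\le(kV)^{1/3}E^{2/3}+E$. Substitution in (3) gives the time bound. We store a constant number of words per vertex and per edge. □

When the capacities are small, a single stage suffices and no layers are needed.

**Theorem 4.5.** *In an acyclic network in which every path has at most $k$ edges and all capacities are integers at most $U$, a blocking flow can be found deterministically in time $O(E\log(kU))$.*

*Proof.* Delete the edges that enter $s$ or leave $t$. Make every vertex special, with quota $U$. Take $z=kU$ and $N=4V/z$, run one stage of Fig. 1, and go to FINISH. Facts 1, 2 and 4 and Lemmas 2.1, 4.1 and 4.2 remain true, with a topological order in place of the order of the layers.

Every room is at most $U$, so every heavy move is saturating. Thus $H\le2E$, and the stage has $O(E)$ moves by Lemma 4.2. Each move passes through at most two clusters up to their roots, and through at most two unlinked exits. The stage leaves total excess at most $NU=4V/k$ at positive vertices. So the moves of FINISH pass through $O(V)$ clusters in all, each up to its root.

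We may therefore use ordinary dynamic trees. On trees with at most $z$ vertices, these support the following in amortized time $O(\log z)$ [8, 13]: linking, cutting, finding the root or the size of a tree, and finding a minimum or adding a constant on a path to the root. We perform $O(E)$ such operations. □

## 5. Conclusion

For integer capacities, the bounds of Cherkasky and Galil have forms in which $kV$ takes the place of $V^2$, up to the logarithmic terms in Table 1. In particular, on a layered network the cost per edge is $O((k^{1/3}+\log\log U)\log k)$, independently of the number of vertices.

The improvement concerns a single blocking flow. It gives no new worst-case bound for the max-flow problem, whose later phases may have depth proportional to $V$. Our bounds also depend on $U$, unlike the earlier ones in Table 1.

The natural next step would be to replace $V^2$ by $kV$ in the bound of Goldberg and Tarjan, which for sparse networks means time $O(E\log k)$. Theorem 4.5 achieves $O(E\log k)$ when $U$ is polynomial in $k$. We have not proved it for larger capacities, and we do not know whether the exponent $1/3$ can be lowered in general.

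## References

1. Ahuja RK, Orlin JB (1989) A fast and simple algorithm for the maximum flow problem. Oper Res 37:748–759
2. Ahuja RK, Orlin JB, Tarjan RE (1989) Improved time bounds for the maximum flow problem. SIAM J Comput 18:939–954
3. Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S (2022) Maximum flow and minimum-cost flow in almost-linear time. Proc 63rd IEEE Symposium on Foundations of Computer Science, 612–623
4. Cherkasky BV (1977) Algorithm of construction of maximal flow in networks with complexity of $O(V^2\sqrt E)$ operations (in Russian). Mathematical Methods of Solution of Economical Problems 7:117–125
5. Dinic EA (1970) Algorithm for solution of a problem of maximal flow in a network with power estimation. Soviet Math Dokl 11:1277–1280
6. Galil Z (1980) An $O(V^{5/3}E^{2/3})$ algorithm for the maximal flow problem. Acta Informatica 14:221–242
7. Galil Z, Naamad A (1980) An $O(EV\log^2V)$ algorithm for the maximal flow problem. J Comput System Sci 21:203–217
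8. Goldberg AV, Tarjan RE (1988) A new approach to the maximum-flow problem. J ACM 35:921–940
9. Goldberg AV, Tarjan RE (1990) Finding minimum-cost circulations by successive approximation. Math Oper Res 15:430–466
10. Grigorescu E, Taziki M (2026) A linear-time approximation scheme for the densest subgraph problem. arXiv:2608.11094
11. Karzanov AV (1974) Determining the maximal flow in a network by the method of preflows. Soviet Math Dokl 15:434–437
12. Mai T, Peng R, Rao AB, Vazirani VV (2017) Concave flow on small depth directed networks. arXiv:1704.07791
13. Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. J Comput System Sci 26:362–391
14. Wice A (2026) Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496

## Appendix

### Glossary

| Term | Meaning |
|---|---|
| cluster | a tree of linked current exits, with at most $z$ vertices |
| exit | an edge through which a vertex may send flow: forward if the vertex is open, back if it is closed |
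| fragment | a path within a cluster, stored in a balanced tree |
| full vertex | a positive vertex whose excess is at least its quota |
| heavy move | a move that carries at least the smaller of the quotas of its ends |
| $J$ | $\lfloor q/r\rfloor$; the largest quota is $2^J\Delta$ |
| $L$ | the number of stages |
| light move | a move that is neither saturating nor heavy |
| $m$ | the number of special vertices other than $s$ and $t$ |
| $N$ | the bound on the number of positive vertices at the end of a stage |
| $q$ | the index of the last special layer |
| $r$ | the number of special layers per doubling of the quota |
| room | the amount that can still be sent through an exit |
| route | the path obtained by following current exits |
| station | the first special vertex after the root of a large cluster |
| switch | the loss of a current exit |
| terminal | $t$, or $s$ after it has been closed |
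| $x$ | the number of layers in a block from which one special layer is chosen |
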